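\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RAND}{\mathrm{RAND}}
\newcommand{\POS}{\mathrm{POS}}

\title{Monotone Promotion Caches:\\ Uniform Extremality without Radial Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under independent requests, the LRU hit rate increases along every ray from
the uniform popularity vector. Long proved this and asked whether other
self-organizing policies behave in the same way. We show that the
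extremality of the uniform vector extends to a large class of policies,
while radial monotonicity does not. For every irreducible finite-state
policy that ignores item names, we write the stationary hit rate as its
uniform value plus a weighted sum of pairwise relative entropies, with
weights independent of the popularities. For policies that promote the
requested item through ranked levels, the weights are nonnegative whenever
uncached items are unranked or are promoted monotonically in rank. The
uniform vector is then the unique minimizer of the hit rate. This covers
move-ahead-$k$, segmented LRU and LRU with random admission, and it uses no
formula for the stationary law. If promotion is monotone at all levels,
the hit rate increases strictly along every ray of two-valued popularity
vectors. For three values this is false: an arbitrarily short radial step
away from uniform can multiply the miss rate of a suitable multi-list
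random-replacement cache by an arbitrarily large factor. The radial
analogue of the Fill--Holst conjecture also fails for the classical list
rule $\POS(k)$, for all large $k$ and suitable list lengths.
\end{abstract}

\section{Introduction}

In the independent reference model, each request is for item $i$ with
probability $p_i$, regardless of the past. Suppose there are $N$ items and
the cache holds $C$ of them. If $p$ is uniform, every replacement policy
has hit rate $C/N$. A self-organizing policy is meant to exploit departures
from uniformity without being told what they are. One therefore expects
that some skew is better than none, and that more skew is better than less.

The second expectation was first formulated through majorization. In that
form it holds for FIFO and random replacement
\cite{vdBT1993,VM2004,MV2005}; see \cite{WDV2026} for a correction to the
direction stated in \cite{vdBT1993}. For LRU, or equivalently for the
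search-cost tails of the move-to-front rule, it was conjectured by Fill and
Holst \cite{FH1996}. Hildebrand \cite{Hildebrand1999} disproved the
conjecture while establishing some of its consequences. Vanichpun and
Makowski gave counterexamples for both LRU and CLIMB \cite{VM2004,MV2005}.
Long \cite{Long2026} then proved that the LRU hit rate does increase along
segments issuing from the uniform vector, which is consequently its unique
minimizer. He asked whether radial monotonicity holds for other
self-organizing policies, and what finite-state structure is responsible
for it.

The positive results just cited rest on explicit stationary laws. No
comparable formula is available for most self-organizing rules, including
the move-ahead-$k$ rules of Rivest \cite{Rivest1976} and segmented LRU
\cite{KLW1994}. Such policies have mainly been studied through
approximations \cite{GLM2016}, or for vectors in which all items but one
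are equally popular \cite{KanRoss1980,TN1982}; see also \cite{HH1985}.

We treat both expectations, at every finite size, for the class of monotone
promotion policies, which contains LRU, CLIMB, move-ahead-$k$, segmented LRU
and multi-list random replacement. The first expectation holds throughout
the class. The second holds along rays of vectors with two distinct entries
and fails along rays with three. The failure is unbounded, and it occurs
for policies already in the literature. Thus the general answer to Long's
question is negative. We do not decide it for CLIMB or move-ahead-$k$
individually.

The main tool is an exact identity. We follow one tagged item under
\emph{uniform} requests, solve the Poisson equation for its time in the
cache, and use the solution to weight a logarithmic potential. Stationarity
under an arbitrary $p$ then gives
\[
 H(p)-\frac CN=\E\sum_{j\ne k}\beta_{jk}
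 \Bigl(X_j\log\frac{X_j}{X_k}-X_j+X_k\Bigr),
\]
where $X_j$ is the popularity of the item in slot $j$. This takes the place
of the pair-square expansion that Long found for LRU. It reduces global
extremality to a sign check on one finite linear system. The Poisson
equation \cite{MT2009} and the order-preserving coupling used for
two-valued vectors \cite{Liggett1985} are standard devices. The
counterexamples use the known product form for multi-list caches
\cite{ACK1987,GVH2016}.

After stating the results, we prove the identity, check the signs, and
treat two-valued and three-valued rays in turn. We end with the
consequences for search costs in self-organizing lists.

\section{Setup and main results}

Fix $1\le C<N$. Let $\Delta_N^\circ$ be the set of probability vectors on
$[N]=\{1,\dots,N\}$ with positive entries, and let $u=(1/N,\dots,1/N)$. The
ray to a nonuniform $q\in\Delta_N^\circ$ is
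\[
 p(\theta)=u+\theta(q-u),\qquad 0\le\theta\le1.
\]

A \emph{finite-state policy} keeps the $N$ items in $N$ slots, of which a
fixed set $\mathcal C$ of size $C$ forms the cache. It also keeps a control
state $s$ in a finite set. When the item in slot $j$ is requested, the
policy draws a pair $(s',\tau)$ from a law depending only on $(s,j)$. The
control becomes $s'$, and the item in each slot $k$ moves to slot $\tau(k)$,
where $\tau$ is a permutation. We write $\E_{s,j}$ for expectation over
this draw. Item names play no part in the rule.

Throughout, we assume that the Markov chain formed by the control and the
arrangement of the items is \emph{irreducible}. This property does not
depend on $p\in\Delta_N^\circ$. Let $\E_p$ denote stationary expectation,
and let $X_k$ be the popularity of the item in slot $k$. The hit and miss
rates are
\[
 H(p)=\E_p\sum_{k\in\mathcal C}X_k,\qquad M(p)=1-H(p).
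\]

For a function $w(s,k)$, put
\begin{equation}\label{eq:beta}
 \beta_{jk}(s)=w(s,k)-\E_{s,j}\,w(s',\tau(k)).
\end{equation}
By Lemma~\ref{lem:poisson} below, there is a choice of $w$, unique up to an
additive constant, for which
\begin{equation}\label{eq:poisson}
 \sum_{j=1}^N\beta_{jk}(s)=\one_{\{k\in\mathcal C\}}-\frac CN
 \qquad\text{for all }s,k.
\end{equation}
We call the resulting numbers $\beta_{jk}(s)$, $j\ne k$, the \emph{pair
weights}. They measure how much future cache residence the item in slot $k$
loses, under uniform traffic, because of a request for slot $j$. Finally, let
\[
 \Lambda(a,b)=a\log(a/b)-a+b,\qquad a,b>0.
\]
This function is nonnegative and vanishes only when $a=b$.

\begin{theorem}[Pair-entropy formula]\label{thm:formula}
For every irreducible finite-state policy and every $p\in\Delta_N^\circ$,
\begin{equation}\label{eq:formula}
 H(p)=\frac CN+\E_p\sum_{j\ne k}\beta_{jk}(s)\,\Lambda(X_j,X_k).
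\end{equation}
If all pair weights are nonnegative, then $H(p)>C/N$ for every $p\ne u$.
\end{theorem}

We apply this to the following class. A \emph{promotion policy} divides the
slots into levels $0,1,\dots,h$ of sizes $m_0,\dots,m_h\ge1$. The cache
consists of levels $v,\dots,h$, where $1\le v\le h$. Levels $1,\dots,v-1$,
if there are any, are \emph{ghost levels}: they rank items without caching
them. A requested item at level $i$ moves to a random level $F_i\ge i$,
whose law depends only on $i$. To make room, each level $\ell$ with
$i<\ell\le F_i$ passes one of its previous occupants down to level
$\ell-1$. These occupants are chosen uniformly and independently. There is
no control state. The order within a level is irrelevant, and formally we
reshuffle each level uniformly after every request.

Write
\[
 r(i,\ell)=\Pp(F_i\ge\ell),\qquad 0\le i<\ell\le h.
\]
The chain is irreducible if $r(i,i+1)>0$ for all $i<h$. Indeed, downward
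induction on $i$ shows that the possible moves then generate all
permutations of the slots at levels $i,\dots,h$. The policy is
\emph{monotone} if
\begin{equation}\label{eq:monotone}
 r(i-1,\ell)\le r(i,\ell)\qquad\text{for }1\le i<\ell\le h.
\end{equation}
It is \emph{monotone outside the cache} if \eqref{eq:monotone} holds for
$i<v$. The latter condition is vacuous when there are no ghost levels.

The following policies are irreducible and monotone.
\begin{itemize}
\item Take $m_0=N-C$, $m_1=\dots=m_C=1$ and $v=1$. The choice $F_i=h$ is
LRU, and $F_i=\min(i+1,h)$ is CLIMB. Changing $F_0$ in LRU to an
intermediate level gives segmented LRU with full segments. Letting $F_0$
equal $h$ with a fixed positive probability, and $0$ otherwise, gives LRU
with random admission.
\item With arbitrary sizes $\mathbf m=(m_0,\dots,m_h)$, the choice
$F_i=\min(i+1,h)$ is the multi-list random policy $\RAND(\mathbf m)$
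\cite{ACK1987,GVH2016}. For $h=1$ it is ordinary random replacement.
\item With all sizes equal to one, we obtain every list rule that moves the
item in position $j\ge2$ to a position $f(j)<j$, with $f$ nondecreasing.
Here position $j$ is level $N-j$, and the cache is the first $C$ positions.
Examples are move-to-front, transposition, move-ahead-$k$, and the rule
$\POS(k)$ of Tenenbaum and Nemes \cite{TN1982}, for which
$f(j)=\min(j-1,k)$.
\end{itemize}

\begin{theorem}[Uniform extremality]\label{thm:extremal}
For every irreducible promotion policy that is monotone outside the cache,
all pair weights are nonnegative. Hence $u$ is the unique minimizer of $H$
on $\Delta_N^\circ$. In particular, this holds for every irreducible
promotion policy without ghost levels, whatever its insertion and promotion
probabilities.
\end{theorem}

\begin{theorem}[Two-valued rays]\label{thm:two}
Consider an irreducible monotone promotion policy, and let
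$q\in\Delta_N^\circ$ take exactly two distinct values. Then
$\bigl(H(p(\theta))-C/N\bigr)/\theta$ is positive and nondecreasing on
$(0,1]$. In particular, $H(p(\theta))$ is strictly increasing on $[0,1]$.
\end{theorem}

\begin{theorem}[Failure on three-valued rays]\label{thm:fail}
In each of the following cases there are a vector $q\in\Delta_N^\circ$ with
three distinct values and a point $\theta\in(0,1)$ on its ray for which the
stated inequality holds.
\begin{enumerate}
\item[(a)] Let $K>1$ and $\eta>0$. For a suitable policy $\RAND(\mathbf m)$
with no ghost levels and $C=N-1$,
\[
 M(q)>K\,M(p(\theta))\qquad\text{and}\qquad\theta>1-\eta.
\]
\item[(b)] For $\RAND(N-C-1,1,C)$ with $v=2$, a cache with one ghost slot,
and any $N\ge2C+1$,
\[
 M(q)>\frac{\sqrt C}{8}\,M(p(\theta)).
\]
Moreover, $M(q)>M(p(\theta))$ occurs already for $N=7$ and $C=2$.
\item[(c)] For $\POS(k)$ with $k$ sufficiently large, a suitable $N=N(k)$
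and $C=1$,
\[
 H(q)<H(p(\theta)).
\]
\end{enumerate}
\end{theorem}

All the policies in Theorem~\ref{thm:fail} are monotone, so the number of
values allowed in Theorem~\ref{thm:two} is best possible.

\section{A pair-entropy formula for the hit rate}

We first construct the weights. Equation \eqref{eq:poisson} prescribes the
column sums of the matrix $\beta(s)$, and we also need its row sums.

\begin{lemma}[The tagged-item equation]\label{lem:poisson}
Equation \eqref{eq:poisson} has a solution $w$, unique up to an additive
constant. It satisfies
\begin{equation}\label{eq:rows}
 \sum_{k=1}^N\beta_{jk}(s)=0\qquad\text{for all }s,j.
\end{equation}
\end{lemma}

\begin{proof}
Under $u$, the requested slot is uniform in every state. The control and
the slot of one tagged item therefore form a Markov chain. Let $P$ be its
transition matrix. This chain is irreducible, being a projection of the
full chain. The stationary law of the full chain is invariant under
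renaming the items, so the arrangement is uniform and independent of the
control. The right side of \eqref{eq:poisson} thus has stationary mean
zero. The left side is $N(I-P)w$. For a finite irreducible chain, the range
of $I-P$ consists of the functions of mean zero, and its kernel consists of
the constants. This gives existence and uniqueness.

Put $W(s)=\sum_kw(s,k)$. Summing \eqref{eq:poisson} over $k$ gives
\[
 \sum_j\bigl(W(s)-\E_{s,j}W(s')\bigr)=0.
\]
Hence $W$ is harmonic for the irreducible control chain under $u$, and so is
constant. The left side of \eqref{eq:rows} is $W(s)-\E_{s,j}W(s')$, which
therefore vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let requests have law $p$, and consider the potential
\[
 \Phi=\sum_kw(s,k)\log X_k.
\]
Slot $j$ is requested with probability $X_j$. By \eqref{eq:beta}, such a
request changes $\Phi$ on average by $-\sum_k\beta_{jk}(s)\log X_k$. By
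\eqref{eq:rows}, this equals $\sum_k\beta_{jk}(s)\log(X_j/X_k)$. The mean
change is zero in stationarity, so
\begin{equation}\label{eq:drift}
 \E_p\sum_{j,k}\beta_{jk}(s)\,X_j\log\frac{X_j}{X_k}=0.
\end{equation}
On the other hand, \eqref{eq:poisson}, \eqref{eq:rows} and $\sum_kX_k=1$
give, in every state,
\begin{equation}\label{eq:linear}
 \sum_{j,k}\beta_{jk}(s)(X_k-X_j)=\sum_{k\in\mathcal C}X_k-\frac CN.
\end{equation}
Adding \eqref{eq:drift} to the expectation of \eqref{eq:linear} proves
\eqref{eq:formula}, since the diagonal terms vanish.

Now suppose the pair weights are nonnegative. Then $\beta_{kk}(s)\le0$ by
\eqref{eq:rows}, and \eqref{eq:poisson} gives
\begin{equation}\label{eq:column}
 \sum_{j:\,j\ne k}\beta_{jk}(s)\ge1-\frac CN>0,\qquad k\in\mathcal C.
\end{equation}
Thus some pair weight $\beta_{jk}(s)$ is positive. If $p\ne u$, some
arrangement has $X_j\ne X_k$. By irreducibility this arrangement occurs
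together with $s$ with positive probability. The expectation in
\eqref{eq:formula} is therefore positive.
\end{proof}

The formula also describes the start of every ray, with no sign assumption.

\begin{corollary}[Behavior near uniform]\label{cor:local}
For an irreducible finite-state policy, let
$\bar\beta=\E_u\sum_{j\ne k}\beta_{jk}(s)$. As $\theta\to0$,
\[
 H(p(\theta))=\frac CN+\frac{N\bar\beta}{N-1}\,\|q-u\|_2^2\,\theta^2+O(\theta^3).
\]
If $\bar\beta\ne0$, the radial derivative has the sign of $\bar\beta$ for
all small $\theta>0$. If the pair weights are nonnegative, then
$\bar\beta\ge C(N-C)/N$.
\end{corollary}

\begin{proof}
The stationary law is a rational function of $p$, so $H(p(\theta))$ is
analytic near $\theta=0$. Also
\[
 \Lambda(p_a(\theta),p_b(\theta))=\tfrac N2(q_a-q_b)^2\theta^2+O(\theta^3).
\]
Under $u$, the items $(a,b)$ in two given slots form a uniform pair of
distinct items, independent of $s$. The mean of $(q_a-q_b)^2$ over such
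pairs is $2\|q-u\|_2^2/(N-1)$. Substitution in \eqref{eq:formula} gives the
expansion, which may be differentiated by analyticity. The last assertion
follows from \eqref{eq:column}.
\end{proof}

\section{Positivity of the pair weights}

For a promotion policy, the system \eqref{eq:poisson} is triangular and its
signs can be determined by induction.

\begin{proof}[Proof of Theorem~\ref{thm:extremal}]
We look for a solution $w$ that depends only on the level, and write
$g_\ell=w_\ell-w_{\ell-1}$ for $1\le\ell\le h$. Put
\[
 D_\ell=\sum_{i<\ell}m_i\,r(i,\ell),\qquad D_0=g_0=0.
\]
Irreducibility gives $D_\ell>0$ for $\ell\ge1$, since otherwise the set of
items at levels $\ell,\dots,h$ would never change.

Let $j\ne k$ be slots at levels $i$ and $\ell$, respectively. If $i<\ell$,
a request for slot $j$ moves the item in slot $k$ down one level with
probability $r(i,\ell)/m_\ell$. If $i\ge\ell$, that item keeps its level.
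Hence
\begin{equation}\label{eq:weights}
 \beta_{jk}=
 \begin{cases}
  r(i,\ell)\,g_\ell/m_\ell,&i<\ell,\\
  0,&i\ge\ell,
 \end{cases}
 \qquad\qquad
 \beta_{kk}=-\sum_{d>\ell}r(\ell,d)\,g_d.
\end{equation}
Equation \eqref{eq:poisson} becomes
\begin{equation}\label{eq:triangular}
 \frac{D_\ell}{m_\ell}\,g_\ell-\sum_{d>\ell}r(\ell,d)\,g_d
 =\one_{\{\ell\ge v\}}-\frac CN,\qquad 0\le\ell\le h.
\end{equation}
The equations for $\ell=h,\dots,1$ determine $g_h,\dots,g_1$ in turn. The
equation for $\ell=0$ then follows, because each side of
\eqref{eq:triangular} sums to zero against the weights $m_\ell$. By
\eqref{eq:weights}, it remains to prove that $g_\ell\ge0$. We use downward
induction.

For $\ell\ge v$, the right side of \eqref{eq:triangular} is positive. Thus
$g_\ell>0$ as soon as $g_d\ge0$ for all $d>\ell$.

Now let $1\le\ell<v$, and assume $g_d\ge0$ for $d>\ell$. Set
\[
 U_i=\sum_{d>\ell}r(i,d)\,g_d,\qquad 0\le i\le\ell.
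\]
Multiply equation \eqref{eq:triangular} at level $i$ by $m_i$, and sum over
$i\le\ell$. The terms containing $g_d$ with $d\le\ell$ cancel, by the
definition of $D_d$. What remains is
\[
 \sum_{i\le\ell}m_iU_i=\frac CN\sum_{i\le\ell}m_i.
\]
Monotonicity outside the cache gives $U_i\le U_\ell$ for $i\le\ell$, so
$U_\ell\ge C/N$. Finally, \eqref{eq:triangular} at level $\ell$ reads
$D_\ell g_\ell/m_\ell=U_\ell-C/N$. Hence $g_\ell\ge0$, and
Theorem~\ref{thm:formula} completes the proof.
\end{proof}

\begin{remark}[The hypothesis cannot be dropped]
Consider the list rule on five items with
$(f(1),\dots,f(5))=(1,2,2,3,1)$. It is irreducible, and it never moves a
requested item backward. Let $p=(2,1,1,1,1)/6$, and let $\pi_j$ be the
probability that the first item is in position $j$. Balancing that item's
flow across the four cuts gives
\[
 \pi_4=2\pi_5,\qquad\pi_3=\pi_4+\pi_5,\qquad
 \pi_2=\pi_3+\pi_5,\qquad\pi_1=2\pi_5.
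\]
Thus $\pi_1=1/6$. For $C=1$, the hit rate is $(1+\pi_1)/6=7/36$, which is
less than $1/5$.
\end{remark}

\section{Radial monotonicity for two popularity values}

Call $n$ of the items \emph{hot} and the others \emph{cold}. In this section
requests arrive in continuous time, at rate $a$ for each hot item and rate
$1$ for each cold item. This does not alter the stationary law. Let
$Y_\ell$ be the number of hot items at levels $\ell,\dots,h$, with
$Y_{h+1}=0$. The vector $Y=(Y_1,\dots,Y_h)$ is a Markov chain.

\begin{lemma}[Order-preserving coupling]\label{lem:coupling}
For an irreducible monotone promotion policy, the stationary mean of each
$Y_\ell$ is nondecreasing in $a$.
\end{lemma}

\begin{proof}
Let $a\le a'$. We couple the corresponding chains $Y$ and $Y'$, from a
common initial state, so that $Y\le Y'$ coordinatewise at all times.

In each chain, rank the hot items from the highest level downward, and rank
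the cold items likewise. Each hot rank has a clock of rate $a$ shared by
the two chains. It also has a clock of rate $a'-a$ used only by $Y'$. Each
cold rank has a shared clock of rate $1$. When a clock rings, the item
currently holding that rank is requested.

At each ring, both chains use the same independent uniform variables
$V,V_1,\dots,V_h$. An item requested at level $i$ reaches at least level
$\ell>i$ when $V\le r(i,\ell)$. The item passed down from level $\ell$ is
hot when $V_\ell$ is at most the fraction of hot items at that level.

A hot request raises $Y_\ell$ by one if the requested item crosses from
below $\ell$ to at least $\ell$ and level $\ell$ passes down a cold item.
Otherwise it leaves $Y_\ell$ unchanged. Similarly, a cold request lowers
$Y_\ell$ by one exactly when it makes this crossing and level $\ell$ passes
down a hot item. The unshared clocks therefore preserve the order. For a
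shared clock, only coordinates with $Y_\ell=Y'_\ell$ need checking.

Fix such a coordinate. Since $Y_{\ell+1}\le Y'_{\ell+1}$, level $\ell$
contains at least as many hot items in $Y$ as in $Y'$. Let $i$ and $i'$ be
the levels of the two requested items. The chains have equal numbers of
each type at levels $\ell,\dots,h$, so $i<\ell$ if and only if $i'<\ell$.

Suppose the clock is hot, so that $i\le i'$. If $Y_\ell$ increases, then
$i\le i'<\ell$ and $V\le r(i,\ell)\le r(i',\ell)$. The item passed down is
cold in $Y$, hence also in $Y'$. Thus $Y'_\ell$ increases.

Suppose the clock is cold, so that $i'\le i$. If $Y'_\ell$ decreases, then
$i'\le i<\ell$ and $V\le r(i',\ell)\le r(i,\ell)$. The item passed down is
hot in $Y'$, hence also in $Y$. Thus $Y_\ell$ decreases.

The order is preserved in both cases. Letting time tend to infinity proves
the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
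Let $q$ take the value $q_+$ on $n$ items and $q_-<q_+$ on the rest. The
cache contains $Y_v$ hot items and $C-Y_v$ cold ones, so
\[
 H(p(\theta))-\frac CN
 =\theta\,(q_+-q_-)\Bigl(\E_{p(\theta)}Y_v-\frac{nC}{N}\Bigr).
\]
The ratio of hot to cold popularity increases with $\theta$. The last
factor is therefore nondecreasing by Lemma~\ref{lem:coupling}. It is
positive for $\theta>0$ by Theorem~\ref{thm:extremal}.
\end{proof}

\section{Failure of radial monotonicity for three values}

We work with unnormalized rates $x_i>0$ and write $|x|=\sum_ix_i$. If
$q=x/|x|$, adding $t>0$ to every rate gives the popularity vector
\begin{equation}\label{eq:shift}
 p(\theta),\qquad\theta=\frac{|x|}{|x|+Nt}.
\end{equation}
Under $\RAND(\mathbf m)$, an arrangement that puts item $i$ at level
$\ell_i$ has stationary probability proportional to
\begin{equation}\label{eq:product}
 \prod_ix_i^{\ell_i}.
\end{equation}
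This is the product form of \cite{ACK1987,GVH2016}, and it follows from
detailed balance. An item $i$ at level $\ell-1$ is exchanged with an item
$i'$ at level $\ell$ at rate $x_i/m_\ell$. The reverse exchange has rate
$x_{i'}/m_\ell$.

\subsection*{A cache without ghost levels}

Fix an integer $n\ge3$ and put $\eps=1/n$. Take $v=1$ and the level sizes
\begin{equation}\label{eq:sizes}
 m_0=m_1=1,\qquad m_2=n^2,\qquad m_3=\dots=m_{h-1}=1,\qquad m_h=L.
\end{equation}
There is one \emph{cold} item of rate $c$, and there are $n^2+1$
\emph{warm} items of rate $b$. All other items are \emph{hot}, with rate
$1$. Write $M(b,c)$ for the miss rate.

The idea is that a slight increase in $b$ moves all the warm items from the
bottom of the cache into the large top level. The cold item then has to
compete with hot items, and they keep it out of the cache.

\begin{lemma}[A sharp transition]\label{lem:transition}
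Let $\eps<b'<1$ and $\eps^2\le c'\le2\eps^2$. Choose $\lambda\in(\eps,b')$
and put $L=\lceil\lambda^{-h}\rceil$. For all sufficiently large $h$,
\[
 M(\eps,\eps^2)\ge\frac n{30}\,M(b',c').
\]
\end{lemma}

\begin{proof}
As $h\to\infty$,
\begin{equation}\label{eq:limits}
 L\eps^h\to0,\qquad L(c')^h\to0,\qquad L(b')^h\to\infty.
\end{equation}
Let $\mu(b,c)$ be the expected rate of the single uncached item, so that
$M=\mu/|x|$. Let $A$ be the event that this item is the cold one.

First take $(b,c)=(\eps,\eps^2)$, and fix a slot $z$ at level $2$. Suppose
$A$ occurs and $z$ holds a hot item. Only $n^2$ other slots lie at levels
$1$ and $2$, so some warm item occupies a slot $z'$ at a level $\ell\ge3$.
Exchanging the contents of $z$ and $z'$ divides the weight
\eqref{eq:product} by $\eps^{\ell-2}$. For fixed $z'$ this map is
injective, and it preserves $A$. A union bound over $z'$ gives
\[
 \Pp(A,\ z\text{ hot})\le\Pp(A,\ z\text{ warm})\sum_{\ell\ge3}m_\ell\,\eps^{\ell-2}.
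\]
The sum is at most $\eps/(1-\eps)+L\eps^{h-2}$, which is at most $1$ for
large $h$. Hence $\Pp(A,\ z\text{ warm})\ge\Pp(A)/2$.

On the event that $A$ occurs and $z$ is warm, exchange the cold item with
the item in $z$. This multiplies the weight by $(c/b)^2=n^{-2}$. The images
for the $n^2$ choices of $z$ are disjoint, and all lie in the complement of
$A$. Thus $1-\Pp(A)\ge\Pp(A)/2$, so $1-\Pp(A)\ge1/3$. It follows that
\begin{equation}\label{eq:lower}
 \mu(\eps,\eps^2)\ge\eps/3.
\end{equation}

Now take $(b,c)=(b',c')$. Fix a warm item, and condition on the slots of all
other warm and cold items. By \eqref{eq:product}, it occupies each remaining
slot at level $\ell$ with probability proportional to $(b')^\ell$. The total
weight below level $h$ is at most $n^2/(1-b')$. The weight at level $h$ is
at least $(L-n^2-1)(b')^h$, which tends to infinity. Since $n$ is fixed, all
warm items lie at level $h$ with probability $1-o(1)$.

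Condition on any such placement of the warm items. The slot at level $0$ is
then available to the cold item, with weight $1$. Using \eqref{eq:limits}
and $c'\le2\eps^2\le2/9$, we obtain
\[
 1-\Pp(A)\le o(1)+\sum_{\ell\ge1}m_\ell(c')^\ell
 \le o(1)+\frac{c'}{1-c'}+n^2(c')^2\le o(1)+7\eps^2.
\]
All rates are at most $1$, so for large $h$,
\begin{equation}\label{eq:upper}
 \mu(b',c')\le c'+1-\Pp(A)\le10\eps^2.
\end{equation}
The total rate $|x|$ is larger at $(b',c')$ than at $(\eps,\eps^2)$.
Comparing \eqref{eq:lower} with \eqref{eq:upper} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(a)]
Choose $n>30K$ and $0<t<\min(\eps^2,\eta)$. Let $q$ correspond to the rates
$(1,\eps,\eps^2)$. Adding $t$ to all rates and dividing by $1+t$ gives the
rates $(1,b',c')$, where
\[
 b'=\frac{\eps+t}{1+t},\qquad c'=\frac{\eps^2+t}{1+t}.
\]
These satisfy the hypotheses of Lemma~\ref{lem:transition}, which gives the
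factor $K$. As $h\to\infty$, we have $|x|/N\to1$. By \eqref{eq:shift},
$\theta\to1/(1+t)>1-\eta$.
\end{proof}

\begin{remark}[Power tilts]
Lemma~\ref{lem:transition} also applies to $b'=\eps^\alpha$ and
$c'=\eps^{2\alpha}$ when $\alpha<1$ is close to $1$. The same unbounded
failure therefore occurs when skew is measured by the exponent in
$p_i\propto q_i^\alpha$, for this three-valued $q$.
\end{remark}

\subsection*{A cache with one ghost slot}

Here the mechanism is different. Requests for cold items remove a warm item
from the ghost slot before it can enter the cache and displace a hot item.

\begin{proof}[Proof of Theorem~\ref{thm:fail}(b)]
Put $m=N-C-1$. Take $C$ hot items of a common rate $1+O(\delta)$, one warm
item of rate $\delta b$, and $m$ cold items of rate $\delta c$. We let
$\delta\to0$ with $b,c>0$ fixed, and sum \eqref{eq:product} over
assignments of items to levels.

The assignments that cache every hot item have total weight
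$\delta(b+mc)+O(\delta^2)$. Their uncached rate is $\delta(b+mc)$. The
assignments that cache $C-1$ hot items and put the remaining one in the
ghost slot have total weight $C\delta^2(b^2+mc^2)+O(\delta^3)$. Their
uncached rate is $1+O(\delta)$. All other assignments have weight
$O(\delta^3)$. Since $|x|\to C$,
\begin{equation}\label{eq:G}
 \frac{C\,M}{\delta}\longrightarrow
 G(b,c):=b+mc+C\,\frac{b^2+mc^2}{b+mc}.
\end{equation}

Let $q$ correspond to the rates $(1,\delta,\delta c_0)$, and add $\delta t$
to every rate. By \eqref{eq:G}, letting first $\delta\to0$ and then
$c_0\to0$ gives
\[
 \frac{M(q)}{M(p(\theta))}\longrightarrow
 \frac{G(1,0)}{G(1+t,t)}=\frac{C+1}{G(1+t,t)}.
\]
If $m\ge C$, take $t=\sqrt C/m\le1$. For $(b,c)=(1+t,t)$ we then have
\[
 \sqrt C\le b+mc\le2+\sqrt C,\qquad b^2+mc^2\le5.
\]
Thus $G(1+t,t)\le8\sqrt C$, and the limiting ratio exceeds $\sqrt C/8$.

For $C=2$ and $m=4$,
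\[
 G(1+t,t)=1+5t+\frac{2(1+2t+5t^2)}{1+5t}=3-t+O(t^2).
\]
The limiting ratio therefore exceeds $1$ for small $t>0$.
\end{proof}

\subsection*{The rule $\POS(k)$}

\begin{proof}[Proof of Theorem~\ref{thm:fail}(c)]
Under $\POS(k)$, the first $k$ positions evolve as levels $k,\dots,1$ of
$\RAND(m_0,1,\dots,1)$, where $m_0=N-k$. Give two items the rates $a>b>1$,
and give all others rate $1$. We compare
\[
 (a,b)=(10,4)\qquad\text{and}\qquad
 (a',b')=\Bigl(\frac{10+t}{1+t},\frac{4+t}{1+t}\Bigr),\quad t=\frac1{20}.
\]
By \eqref{eq:shift}, the second vector lies on the ray to the first. Choose
$\lambda\in(b',4)$, put $m_0=\lceil\lambda^k\rceil$, and let $k\to\infty$.
The mean rate tends to $1$. Hence $NH$ has the same limit as the expected
rate of the item in front.

For an exceptional item of rate $y$, divide its factor in
\eqref{eq:product} by $y^k$. Position $j\le k$ then has weight $y^{1-j}$,
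which is summable in $j$. The positions beyond $k$ have total weight
$m_0y^{-k}$. This tends to $0$ if $y>\lambda$, and to infinity if
$y<\lambda$.

For $(a,b)=(10,4)$, the positions $(i,j)$ of the two items therefore
converge to the law proportional to $10^{-i}4^{-j}$ on distinct positive
integers. Shifting both positions by one shows that neither item is in
front with probability $1/40$. The events $i=1$ and $j=1$ have
probabilities in the ratio $\frac13:\frac19$. Thus
\[
 NH(q)\longrightarrow\frac1{40}+\frac{39}{40}
 \Bigl(\frac34\cdot10+\frac14\cdot4\Bigr)=\frac{133}{16}<8.5.
\]

For $(a',b')$, the item of rate $b'$ lies beyond position $k$ with
probability tending to $1$. The position of the other item converges to a
geometric law, under which it is in front with probability $1-1/a'$. Since
$a'>9.5$,
\[
 NH(p(\theta))\longrightarrow a'-1+\frac1{a'}>8.5.
\]
Hence $H(q)<H(p(\theta))$ for all large $k$.
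\end{proof}

\section{Search-cost consequences for self-organizing lists}

For a list rule, let $D$ be the stationary position of the requested item.
Then $\Pp_p(D\le C)$ is the hit rate of the first $C$ positions. Applying
the theorems at every $C$ gives statements about the whole search-cost
distribution, in the form considered by Fill and Holst.

\begin{corollary}[Monotone list rules]\label{cor:lists}
Suppose a request moves the item in position $j\ge2$ to position $f(j)<j$,
where $f$ is nondecreasing. Let $\varphi$ be a nonconstant nondecreasing
function on $[N]$. Then, for every nonuniform $p\in\Delta_N^\circ$,
\[
 \Pp_p(D>C)<1-\frac CN\quad(1\le C<N),\qquad
 \E_p\varphi(D)<\frac1N\sum_{j=1}^N\varphi(j).
\]
Both left sides decrease strictly along every two-valued ray.
\end{corollary}

\begin{proof}
The statements about tails are Theorems~\ref{thm:extremal} and
\ref{thm:two}. By summation by parts, $\E_p\varphi(D)-\varphi(1)$ is a
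combination of the tails with coefficients $\varphi(C+1)-\varphi(C)$. These
are nonnegative and not all zero.
\end{proof}

For move-to-front, Long's theorem gives this monotonicity along all rays.
Theorem~\ref{thm:fail}(c) shows that it does not extend to the family
$\POS(k)$, which runs from move-to-front at $k=1$ to transposition at
$k=N-1$.

\section{Why extremality does not imply radial monotonicity}

The function $\Lambda$ is jointly convex and nonnegative, and it vanishes
on the diagonal. Each term $\Lambda(p_a(\theta),p_b(\theta))$ is therefore
nondecreasing in $\theta$. When the pair weights are nonnegative, the sum
in \eqref{eq:formula} is thus nondecreasing along a ray \emph{in every
fixed state}. Radial monotonicity can fail only through the change in the
stationary law.

Extremality needs no control of that change, because a nonnegative sum has
nonnegative mean under any law. With two popularity values, the change is
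monotone by Lemma~\ref{lem:coupling}. With three, the middle class may move
abruptly between distant parts of the list, as in parts (a) and (c) of
Theorem~\ref{thm:fail}. Its arrival at the boundary of the cache makes the
policy less able to separate the other two classes.

\section{Further directions}

Radial monotonicity along general rays remains open for CLIMB,
transposition and move-ahead-$k$. Our counterexamples need either a large
level inside the cache or several slots in a level below the ghost levels,
so they do not apply to these rules. Theorem~\ref{thm:formula} also allows
control states, and so applies to irreducible versions of policies such as
CLOCK, whose dependence on skew is studied numerically in \cite{WDV2026}.
We have not determined the signs of the pair weights for such policies.

\end{document}
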